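\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\rk}{\mathop{\rm rank}\nolimits}
\newtheorem{remark}{Remark}

\title{{\bf A tight lower bound for exact graph partitioning by semidefinite branch and bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch and bound algorithms for edge weighted graph partitioning trade the number of nodes in the tree against the size of the relaxation solved at each node.
It is shown that, in the worst case, no such trade improves on enumeration by an exponential factor.
Assign an arbitrary linear or semidefinite relaxation to each partial placement of $n$ vertices.
Then there is a bisection problem, with polynomially bounded integer weights, for which the sizes of the relaxations at the leaves of any tree that proves optimality add up to at least $2^{n-o(n)}$.
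The tree may depend on the weights.
The case of a single node shows that the cut polytope and the bisection polytope have semidefinite extension complexity $2^{n-o(n)}$, measured by the order of the matrix inequality.
The main tool is a Harnack inequality for random slices of a family of positive semidefinite matrices.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SEMIDEFINITE BRANCH AND BOUND}{GRAPH PARTITIONING}

\section{Introduction}
\label{introduction}

In graph partitioning, the $n$ vertices of an edge weighted graph are divided into two sets of restricted size, and the goal is to make the total weight running between the sets as small as possible.
Minimum bisection is a special case, and so is max-cut if negative weights are allowed.

Most exact methods use branch and bound, and they differ in how much work is spent at a node.
Brunetta, Conforti, and Rinaldi \cite{bcr97} use linear programs with cutting planes, while Karisch, Rendl, and Clausen \cite{Karisch00} use semidefinite programs.
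Hager, Phan, and Zhang \cite{HPZ} use a much cheaper convex quadratic program and accept a much larger tree.
In their experiments the cheap bound is often faster on sparse graphs.
On a complete graph with 40 vertices, however, it needs about eight million nodes, where the semidefinite bound needs one.
It is natural to ask whether some choice of relaxation and branching rule keeps the number of nodes times the size of a relaxation below $(2-\epsilon)^n$ for all weights.

Earlier lower bounds are of two kinds.
Those of the first kind fix a relaxation, or a hierarchy of relaxations.
Jeroslow \cite{Jeroslow74} and Dey, Dubey, and Molinaro \cite{DDM23} bound the size of trees built on a given linear program.
Grigoriev \cite{Grigoriev01} and Laurent \cite{Laurent03} show that the sum of squares hierarchy needs a linear number of levels.
Bounds of the second kind allow any relaxation, but no branching.
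Fiorini, Massar, Pokutta, Tiwary, and de Wolf \cite{FMPTW15} prove that linear formulations of the cut polytope have exponential size, and Kaibel and Weltge \cite{KW15} obtain the base $1.5$.
Fawzi and Parrilo \cite{FP13} treat semidefinite programs with blocks of fixed order.
For general semidefinite programs, Lee, Raghavendra, and Steurer \cite{LRS15} prove a bound $2^{n^{\delta}}$ with $\delta>0$.
Following recent work on matchings \cite{OpenAI26} and on constraint satisfaction \cite{KL26}, Pelleriti and Pokutta \cite{PP26} obtain an exponential bound for stable set polytopes.
It implies a bound $2^{cn}$ for the cut polytope, for some constant $c>0$.

In this paper, both the relaxations and the tree are arbitrary, and we obtain the optimal base 2.
For bisection with branching on vertices, the sizes of the relaxations at the leaves must add up to at least
\[
2^{\,n - O(n^{5/6}\log n)}
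\]
in the worst case.
For a tree with one node, this determines the semidefinite extension complexity of the cut polytope up to a subexponential factor.
The same conclusion holds for quadratic optimization over any set $X$ of binary vectors, with $2^n$ replaced by $|X|$.

The hard objectives have the form $g(Wx-b)$.
Here $W$ is a random integer matrix with $m=o(n)$ rows, and $g$ is a fixed quadratic which is nonnegative on $\mathbb{Z}^m$.
Composing a small hard problem with a random map is a familiar strategy (see \cite{LRS15}), but it ordinarily loses at least a constant factor in the exponent.
We avoid this loss through a Harnack inequality, which compares the matrices attached to the slices $\{x : Wx=z\}$ for neighboring values of $z$.
It converts any exponential saving over enumeration into a semidefinite factorization of the matrix $(g(d+t))_{d,t}$ with small upper bounds on the factors.
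The quadratic $g$ is built so that no such factorization exists.

Section \ref{model} describes the algorithms that are covered and states the lower bound.
In Section \ref{quadratic} we construct $g$.
Section \ref{harnack} establishes the Harnack inequality, while Section \ref{mainproof} combines these results to prove the lower bound.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm.
$\m{I}$ is the identity matrix, and $\Pi^\perp=\m{I}-\Pi$ for an orthogonal projector $\Pi$.
If $Y$ is Hermitian, then $|Y|=(Y^2)^{1/2}$ and $n_+(Y)$ is the number of positive eigenvalues of $Y$.
An {\em envelope} of a family $A_i\succeq 0$ is a matrix $\bar A$ with $\bar A\succeq A_i$ for every $i$.
Expectations are over uniform distributions, $[m]=\{1,\ldots,m\}$, and $\log$ has base 2.
If $A_i\succeq 0$ have sum $A$ and $|c_i|\le 1$, then the Cauchy--Schwarz inequality gives, for every vector $v$,
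\begin{equation}\label{dominate}
\Big\| \sum_i c_iA_iv \Big\|^2 \le \|A\|\; v^*Av .
\end{equation}

\section{Branch and bound with semidefinite relaxations}
\label{model}

Let $X\subset\{0,1\}^n$ be a nonempty feasible set.
A {\em node} $\tau$ consists of a nonempty set $X_\tau\subset X$, a set
\[
\C{S}_\tau=\{v\in\C{A}_\tau : F_\tau(v)\succeq 0\},
\]
and a point $v_x\in\C{S}_\tau$ for each $x\in X_\tau$.
Here $\C{A}_\tau$ is a real affine space of any finite dimension, and $F_\tau$ is an affine map into the symmetric matrices of order $r_\tau\ge 0$.
A linear program with $r_\tau$ inequalities corresponds to a diagonal $F_\tau$.
The node {\em certifies} $f\ge\gamma$ if there is an affine function $\lambda$ such that
\[
\lambda(v_x)=f(x) \mbox{ for all } x\in X_\tau
\quad\mbox{and}\quad
\lambda(v)\ge\gamma \mbox{ for all } v\in\C{S}_\tau .
\]
The function $\lambda$ may depend on $f$ in any way.
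For a single node, this is the standard model of a semidefinite relaxation \cite{BPZ19,LRS15}.

A {\em pool} is a finite collection of nodes which does not depend on $f$.
A {\em certificate} for $f\ge\gamma$ is a set $\C{T}$ of nodes from the pool, each certifying $f\ge\gamma$, whose sets $X_\tau$ partition $X$.
Its {\em cost} is
\[
\sum_{\tau\in\C{T}} (r_\tau+1).
\]
The pool of a branch and bound algorithm consists of all the relaxations that it might solve.
When the algorithm stops, the feasible leaves form a certificate for $f\ge\min_X f$.
Branching on variables, with one relaxation for each partial assignment, gives a pool of at most $3^n$ nodes.
Enumeration is a certificate of cost $|X|$, in which each $X_\tau$ is a single point and $r_\tau=0$.

We use nodes only through the following form of the factorization theorem \cite{GPT13,Yannakakis91}.

\begin{lemma}
\label{factor}
For each node $\tau$ there are matrices $Q^\tau_x\succeq 0$, $x\in X_\tau$, of order at most $r_\tau+1$ and with sum $\m{I}$, which have the following property.
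Whenever $\tau$ certifies $f\ge\gamma$, there is $P\succeq 0$ with $\Tr(PQ^\tau_x)=f(x)-\gamma$ for all $x\in X_\tau$.
\end{lemma}

\begin{proof}
Replace $\C{A}_\tau$ by the affine hull of $\C{S}_\tau$, and let $v^\circ$ be a relative interior point.
The null space of $F_\tau(v^\circ)$ lies in that of $F_\tau(v)$ for all $v\in\C{S}_\tau$, and hence for all $v\in\C{A}_\tau$.
We may therefore restrict $F_\tau$ to the range of $F_\tau(v^\circ)$, after which Slater's condition holds.
By semidefinite duality, $\lambda(v)-\gamma=\Tr(P_0F_\tau(v))+c$ on $\C{A}_\tau$, for some $P_0\succeq 0$ and $c\ge 0$.
Take $Q^\tau_x=F_\tau(v_x)\oplus 1$ and $P=P_0\oplus c$.
Finally, restrict to the range of $\sum_xQ^\tau_x$ and apply a congruence that makes this sum $\m{I}$, with the inverse congruence applied to $P$.
\end{proof}

Our main result is the following.
Its proof is given in Section \ref{mainproof}.

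\begin{theorem}
\label{main}
There is an absolute constant $C$ with the following property.
Let $s\ge n\ge 2$, let $X\subset\{0,1\}^n$ be nonempty, and consider any pool of at most $2^s$ nodes.
Then there is a quadratic $f$, nonnegative on $\{0,1\}^n$ and with integer coefficients of magnitude at most $n^C$, such that every certificate for $f\ge -2^{-Cs^{1/3}}$ has cost at least
\[
|X|\; 2^{-Cn^{1/2}s^{1/3}\log n}.
\]
\end{theorem}

The loss in the exponent is $O(n^{5/6}\log n)$ when $s=O(n)$.
It remains $o(n)$ when $s\le n^{3/2-\delta}$ for a fixed $\delta>0$.
In the corollaries below, the value of $C$ may be larger.

For graph partitioning with integer size bounds $0\le l\le u\le n$ and edge weights $a_{ij}$, the feasible set and the objective are
\[
\C{F}=\{x\in\{0,1\}^n : l\le \m{1}\tr x\le u\},
\qquad
{\rm cut}(x)=\sum_{i<j}a_{ij}\delta_{ij}(x),
\]
where $\m{1}$ is the vector of ones and $\delta_{ij}(x)=|x_i-x_j|$.
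Let ${\rm Opt}$ denote the minimum of the cut over $\C{F}$.

\begin{corollary}
\label{partition}
Let $s\ge n\ge 3$.
For any pool of at most $2^s$ nodes on $\C{F}$, there are integer weights with $|a_{ij}|\le n^C$ such that every certificate for ${\rm cut}\ge{\rm Opt}-2^{-Cs^{1/3}}$ has cost at least $|\C{F}|\,2^{-Cn^{1/2}s^{1/3}\log n}$.
If $l=u$, the weights can be taken positive.
\end{corollary}

\begin{proof}
Fix the value of $x_n$ so that at least half of $\C{F}$ remains.
On this half, the map $x\mapsto y=(\delta_{1n}(x),\ldots,\delta_{n-1,n}(x))$ is injective.
Let $X$ be its image, restrict the nodes to this half, and discard those that become empty.
Let $f$ be given by Theorem \ref{main} in dimension $n-1$.
Since $2y_iy_j=\delta_{in}+\delta_{jn}-\delta_{ij}$, there are polynomially bounded integer weights with ${\rm cut}(x)=2f(y)-2f(0)$ for all binary $x$.
As $f\ge 0$, we have ${\rm Opt}\ge -2f(0)$.
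Hence a certificate for ${\rm cut}\ge{\rm Opt}-\eta$, with $\eta\ge0$, restricts to a certificate for $f\ge-\eta$ of no greater cost.
If $l=u$, then adding a constant to every weight adds a constant to the objective on $\C{F}$, and this constant can be absorbed in $\lambda$.
\end{proof}

The semidefinite extension complexity of a polytope is the least $r$ for which the polytope is an affine image of a set defined by linear equations and a linear matrix inequality of order $r$.
It is at most the number of vertices.

\begin{corollary}
\label{lifts}
The cut polytope of the complete graph on $n$ vertices, the correlation polytope ${\rm conv}\{xx\tr : x\in\{0,1\}^n\}$, and the bisection polytope all have semidef\-inite extension complexity $2^{n-O(n^{5/6}\log n)}$.
\end{corollary}

\begin{proof}
A lift of one of these polytopes is a single node which certifies the optimal value of every objective.
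Apply Theorem \ref{main} to $X=\{0,1\}^n$, and Corollary \ref{partition} to $(l,u)=(0,n)$ and to $l=u=\lfloor n/2\rfloor$, with $s=n$.
\end{proof}

\begin{remark}
\label{remCQB}
For each partial assignment, cons\-ider the node with $v_x=(x,xx\tr)$ and with the constraints
\[
Y\succeq xx\tr,\quad Y_{ii}=x_i \mbox{ for all } i,\quad l\le\m{1}\tr x\le u,
\]
together with the equations that fix the assigned variables.
Its order is $n+3$.
Let $q$ be a convex quadratic which agrees with the objective at the binary points of the node.
Replacing $xx\tr$ by $Y$ in $q$ gives an affine $\lambda$ with $\lambda(x,Y)\ge q(x)$ on $\C{S}_\tau$.
Hence the node certifies the bound of \cite{HPZ}, obtained from a diagonal shift and the affine underestimate on the unit box, no matter how the shift depends on the weights.
By Corollary \ref{partition}, that algorithm needs $2^{n-o(n)}$ leaves on some bisection problems, for every branching order.
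The same is true if all triangle inequalities are added, or if any relaxations of order $2^{o(n)}$ are used instead.
\end{remark}

\begin{remark}
\label{remhalf}
The classical hard objectives are $(a\tr x-b)(a\tr x-b-1)$ with $a$ and $b$ integral.
They correspond to the hypermetric inequalities \cite{DL97}, and they underlie \cite{FMPTW15,Grigoriev01,Laurent03,LRS15}.
These objectives cannot give a base larger than $\sqrt2$.
To see this, write $a\tr x-b=w_1-w_2$, where $w_1$ and $w_2$ depend on the first and the second half of $x$ respectively.
Let $e_j$ be the unit vectors of $\ell^2(\mathbb{Z})$, and define $\chi_j$ by $\chi_0=0$ and $\chi_{j+1}-\chi_j=e_j$.
Then
\[
\|\chi_{w_1}-\chi_{w_2}-(w_1-w_2)e_{w_2}\|^2=(w_1-w_2)(w_1-w_2-1).
\]
Each component of the vector on the left lies in the span of the functions of one half of $x$ and of the products of a variable with a function of the second half.
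So a single node of order $O(n2^{n/2})$ certifies that all these objectives are nonnegative.
A similar division into halves is used for the inner product matrix in \cite{LWW17}.
\end{remark}

\section{A quadratic without bounded factorizations}
\label{quadratic}

We first record a standard second moment estimate, which is also needed in Section \ref{harnack}.

\begin{lemma}
\label{moment}
Let $c$ be uniform on $\{0,\ldots,p-1\}^h$, let $\theta\in\mathbb{R}$, and put $\mu=|\frac1p\sum_{j=0}^{p-1}e^{ij\theta}|$.
For any vectors $v_y$, $y\in\{0,1\}^h$, in a complex inner product space,
\[
\E\,\Big\|\sum_y e^{i\theta c\tr y}v_y\Big\|^2\le(1+\mu)^h\sum_y\|v_y\|^2 .
\]
\end{lemma}

\begin{proof}
We have $|\E\, e^{i\theta c\tr(y-y')}|=\mu^{{\rm dist}(y,y')}$, where dist is Hamming distance.
For fixed $y$, these numbers add up to $(1+\mu)^h$.
Expand the square and use $2|\langle v_y,v_{y'}\rangle|\le\|v_y\|^2+\|v_{y'}\|^2$.
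\end{proof}

Let $\phi(w)=w(w-1)$.
This function is nonnegative on the integers, but it has a simple zero at $w=0$.
The next lemma shows that a factorization with small envelopes would force a double zero.
As in \cite{PP26}, both factors are extended beyond their domains; here this is done by trigonometric interpolation.
The order of the matrices plays no role.

\begin{lemma}
\label{inner}
Let $k$ be sufficiently large.
Suppose that the matrices $A_{a,y}\succeq 0$ and $B_{b,x}\succeq 0$ satisfy
\[
\big|\Tr(A_{a,y}B_{b,x})-\phi(a\tr x-b\tr y)\big|\le 2^{-k}
\quad\mbox{for all } a,b,x,y\in\{0,1\}^k.
\]
Then any envelopes $\bar A$ and $\bar B$ of the two families satisfy $\Tr(\bar A\bar B)\ge 2^{k/10}$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma:=\Tr(\bar A\bar B)<2^{k/10}$.
After adding a small multiple of $\m{I}$ to $\bar A$ and applying a congruence, we may assume that $\bar A=\m{I}$ and $\Tr\bar B=\Gamma$.
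Write $B_{b,x}=\bar B^{1/2}B'_{b,x}\bar B^{1/2}$ with $0\preceq B'_{b,x}\preceq\m{I}$.
For fixed $a$ and $b$, define two sequences supported on $\{0,\ldots,k\}$ by
\[
\alpha(j)=2^{-k}\sum_{y:\,b\tr y=j}A_{a,y},
\qquad
\beta(j)=2^{-k}\sum_{x:\,a\tr x=j}B_{b,x}.
\]
For any finitely supported sequence $\alpha$, put $\hat\alpha(\theta)=\sum_j\alpha(j)e^{-ij\theta}$ and
\begin{equation}\label{derivative}
\partial\alpha(j)=\frac1{2\pi}\int_{-\pi}^{\pi}i\theta\,\hat\alpha(\theta)e^{ij\theta}\,d\theta
=\sum_{w\ne0}\frac{(-1)^{w+1}}{w}\,\alpha(j+w).
\end{equation}
We will estimate in two ways the number
\[
\Theta=\E_{a,b}\sum_{j=0}^k\Tr\big(\alpha(j)\,\partial\beta(j)\big).
\]

First, let $w=a\tr x-b\tr y$ with $a,b,x,y$ uniform.
For $w\ne0$ we have $(-1)^{w+1}\phi(w)/w=(-1)^w(1-w)$, and the right side equals 1 at $w=0$.
Thus (\ref{derivative}) and the hypothesis give
\[
\Theta\le\E\,(-1)^w(1-w)-\Pr(w=0)+2^{-k}.
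\]
The variable $w$ is the difference of two independent binomial variables with parameters $k$ and $1/4$.
Hence $\E(-1)^w=4^{-k}$, $\E(-1)^ww=0$, and $\Pr(w=0)\ge1/(k+1)$.
It follows that
\begin{equation}\label{negative}
\Theta\le 4^{-k}+2^{-k}-\frac1{k+1}.
\end{equation}

For the second estimate, observe that $\|\hat\alpha(\theta)\|\le1$ and $\hat\beta(\theta)=\bar B^{1/2}M(\theta)\bar B^{1/2}$, where $M(\theta)=\E_x\,e^{-i\theta a\tr x}B'_{b,x}$ has norm at most 1 by (\ref{dominate}).
Consequently, $\|\partial\alpha(j)\|\le\pi$, $\|\partial\beta(j)\|_1\le\pi\Gamma$, and
\begin{equation}\label{product}
\|\hat\alpha(\theta)\hat\beta(\theta')\|_1\le\|\hat\alpha(\theta)\bar B^{1/2}\|_F\;\|M(\theta')\bar B^{1/2}\|_F .
\end{equation}
Each factor on the right is at most $\Gamma^{1/2}$.
If $\pi/2\le|\theta|\le\pi$, then Lemma \ref{moment}, with $p=2$ and $c=b$, gives
\[
\E_b\|\hat\alpha(\theta)\bar B^{1/2}\|_F^2\le\Gamma\Big(\frac{1+2^{-1/2}}2\Big)^k\le\Gamma\,2^{-2k/9}.
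\]
The same bound holds for the second factor, with $c=a$, when $\pi/2\le|\theta'|\le\pi$.

Now consider the error in the product rule, $D=(\partial\alpha)\beta+\alpha\,\partial\beta-\partial(\alpha\beta)$.
If $\langle\theta\rangle$ denotes the reduction of $\theta$ modulo $2\pi$ to $(-\pi,\pi]$, then
\[
D(j)=\frac1{4\pi^2}\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}
i\big(\theta+\theta'-\langle\theta+\theta'\rangle\big)\,
\hat\alpha(\theta)\hat\beta(\theta')\,e^{ij(\theta+\theta')}\,d\theta\,d\theta' .
\]
The expression in parentheses has magnitude at most $2\pi$, and it vanishes unless $|\theta|\ge\pi/2$ or $|\theta'|\ge\pi/2$.
By (\ref{product}),
\[
\E_{a,b}\|D(j)\|_1\le2\pi\Gamma\,2^{-k/9}\le2\pi\,2^{-k/90}.
\]
Since $\phi(0)=0$, we have $\|\alpha(j)^{1/2}\beta(j)^{1/2}\|_F^2=\Tr(\alpha(j)\beta(j))\le2^{-k}$.
Therefore
\[
\|\alpha(j)\beta(j)\|_1=\|\beta(j)\alpha(j)\|_1\le(2^{-k}\Gamma)^{1/2}\le2^{-9k/20},
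\]
and $\|\partial(\alpha\beta)(j)\|_1\le k2^{-9k/20}$ for $0\le j\le k$ by (\ref{derivative}).

Fix $j$ and omit it from the notation.
Put $\epsilon=2^{-k/4}$ and $F=\alpha(\alpha+\epsilon\m{I})^{-1}$.
Then $\|F\|\le1$, $(\m{I}-F)\alpha=\epsilon F$, and $\|\beta F\|_1\le2^{-9k/20}/\epsilon=2^{-k/5}$.
In the identity
\[
\Tr(\alpha\,\partial\beta)=\Tr(DF)+\Tr\big(\partial(\alpha\beta)F\big)-\Tr\big((\partial\alpha)\beta F\big)+\epsilon\Tr(F\,\partial\beta),
\]
each term on the right has expected magnitude $O(2^{-k/90})$.
Thus $|\Theta|=O(k2^{-k/90})$, which contradicts (\ref{negative}) for large $k$.
\end{proof}

Next, we realize the matrix of Lemma \ref{inner} by translates of one quadratic.
Encoding many instances as translates of one lattice problem is an idea from the closest vector problem with preprocessing \cite{Micciancio01}.

\begin{theorem}
\label{gtheorem}
Let $k$ be sufficiently large and let $m=8k^2$.
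There is a quadratic $g$ with integer coefficients, nonnegative on $\mathbb{Z}^m$, with the following properties.
\begin{itemize}
\item[{\rm (G1)}]
If $L\ge1$ and $|z_i|\le L$ for all $i$, then $g(z)\le100m^2L^2$.
\item[{\rm (G2)}]
If $A_d\succeq0$ and $B_t\succeq0$ satisfy $|\Tr(A_dB_t)-g(d+t)|\le2^{-k}$ for all $d,t\in\{0,1\}^m$, then any envelopes of the two families satisfy $\Tr(\bar A\bar B)\ge2^{k/10}$.
\end{itemize}
\end{theorem}

\begin{proof}
Regard $z\in\mathbb{Z}^m$ as a pair $(U,V)$ of integer matrices of order $2k$.
Let $\sigma_i=1$ for $i\le k$ and $\sigma_i=-1$ for $i>k$, and define
\begin{align*}
\psi(U,V)&=\sum_{i,j}\sigma_i\sigma_jU_{ij}V_{ij}-\sum_i\sigma_iU_{ii}V_{ii},\\
q(U)&=\sum_{i,j}\big[\phi(U_{ij})+\phi(U_{ii}-U_{ij})+\phi(U_{jj}-U_{ij})+\phi(U_{ii}+U_{jj}-U_{ij})\big],\\
g(U,V)&=(m+2)\big(q(U)+q(V)\big)+\psi(U,V).
\end{align*}
Property (G1) holds since each of the $4m$ values of $\phi$ is at most $12L^2$ and $|\psi|\le mL^2$.

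The penalty $q(U)$ is a nonnegative integer, and it vanishes exactly when $U=vv\tr$ for a binary vector $v$.
If $U$ and $V$ arise in this way from the vectors $(a,y)$ and $(x,b)$ respectively, then
\begin{equation}\label{embed}
g(U,V)=\psi(U,V)=\phi(a\tr x-b\tr y)\ge0 .
\end{equation}
At every other integer point, $q(U)+q(V)\ge1$.
Since $w^2\le1+2\phi(w)$, we then have
\[
|\psi(U,V)|\le\sum_{i,j}(U_{ij}^2+V_{ij}^2)\le m+2\big(q(U)+q(V)\big),
\]
and again $g\ge0$.
Finally, (G2) follows from (\ref{embed}) and Lemma \ref{inner}, by restricting to $d=(U,0)$ and $t=(0,V)$.
\end{proof}

\section{A Harnack inequality for random slices}
\label{harnack}

Throughout this section, we assume that $n\ge40$ and $3\le m\le n$, and we set
\[
p=n^6,\qquad L=n^7,\qquad \C{G}=(\mathbb{Z}/L\mathbb{Z})^m .
\]
For a function $\beta$ on $\C{G}$ and a set $J\subset[m]$, let $\beta_J(z)$ be the average of $\beta$ over the points that agree with $z$ outside $J$.
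Define
\[
\Phi\beta=\sum_{J\subset[m]}m^{-|J|}\beta_J .
\]
Thus $\Phi$ is convolution with a nonnegative kernel of total mass $(1+1/m)^m\le3$.

\begin{theorem}
\label{harnacktheorem}
Let $0\le h\le n$ and $\kappa>0$.
Let $Q_y(z)\succeq0$, for $y\in\{0,1\}^h$ and $z\in\C{G}$, be matrices of order $r$ with
\[
\sum_{z\in\C{G}}Q_y(z)\preceq\kappa\m{I}\quad\mbox{for each } y .
\]
Let $W$ be uniform on $\{0,\ldots,p-1\}^{m\times h}$, and put $\beta(z)=\sum_yQ_y(z-Wy)$.
Then for each integer $\ell\ge2$, with probability at least $1-rL^{-m(\ell-2)}$,
\begin{equation}\label{harnackineq}
\beta(z+t)\preceq L^{2\ell}\big(\Phi\beta(z)+\kappa L^{3m}\m{I}\big)
\quad\mbox{for all } z\in\C{G},\; t\in\{0,1\}^m .
\end{equation}
\end{theorem}

The proof counts the directions in which an inequality like (\ref{harnackineq}) fails.
Each additional factor $L^2$ on the right reduces our bound on their expected number by a factor $L^m$.
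The basic step concerns one row of $W$.
With the hypotheses of the theorem, put
\[
G_J(z)=\beta_J(z)+\kappa L^{2m}\m{I}
\quad\mbox{and}\quad
\epsilon=\frac1{6m^2}.
\]
Note that $G_J$ does not depend on the rows of $W$ indexed by $J$.

\begin{lemma}
\label{onerow}
Let $j\notin J$, $J'=J\cup\{j\}$, and $z\in\C{G}$.
Fix all the rows of $W$ except row $j$, and let $S\succeq0$ be a fixed matrix.
Then there is a random matrix $Z\succeq0$ such that
\[
\beta_J(z+e_j)-\beta_J(z)\preceq2\epsilon\,G_{J'}(z)+4LS+Z
\]
and $\E\rk Z\le L^{-m}\,n_+(G_{J'}(z)-S)$, where $e_j$ is the $j$-th unit vector.
\end{lemma}

\begin{proof}
Write $G=G_{J'}(z)$, which is a fixed positive definite matrix.
Let $c\tr$ be row $j$ of $W$, and let $W^\circ$ be $W$ with this row replaced by zero.
For $w\in\mathbb{Z}/L\mathbb{Z}$, the matrices
\[
V_y(w)=L^{-1}\,G^{-1/2}\,(Q_y)_J(z+we_j-W^\circ y)\,G^{-1/2}
\]
are positive semidefinite and do not depend on $c$.
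They satisfy
\begin{equation}\label{Vbounds}
\sum_{y,w}V_y(w)\preceq\m{I}
\quad\mbox{and}\quad
\sum_wV_y(w)\preceq\kappa G^{-1}\preceq L^{-2m}\m{I}.
\end{equation}
Let $\zeta=e^{2\pi i/L}$, and for integers $-L/2<q\le L/2$ define
\[
M_q=\sum_y\zeta^{-qc\tr y}\sum_w\zeta^{-qw}V_y(w).
\]
By Fourier inversion, $G^{-1/2}\beta_J(z+we_j)G^{-1/2}=\sum_q\zeta^{qw}M_q$.
Hence
\[
G^{-1/2}\big(\beta_J(z+e_j)-\beta_J(z)\big)G^{-1/2}=\sum_q(\zeta^q-1)M_q=Y_0+Y,
\]
where $Y_0$ collects the terms with $|q|<n^2$ and $Y$ collects the others.
Both matrices are Hermitian.
By (\ref{dominate}) and (\ref{Vbounds}), $\|M_q\|\le1$, so
\[
\|Y_0\|\le2\pi n^4/L\le\epsilon
\quad\mbox{and}\quad
\|Y\|\le2L .
\]
For $|q|\ge n^2$, apply Lemma \ref{moment} with $\theta=-2\pi q/L$.
Here $\mu\le L/(2p|q|)\le1/(2n)$, so $(1+\mu)^h\le2$.
Using (\ref{dominate}) and (\ref{Vbounds}) again, we obtain for every vector $v$
\[
\E\|M_qv\|^2\le2\sum_y\Big\|\sum_w\zeta^{-qw}V_y(w)v\Big\|^2\le2L^{-2m}\|v\|^2 .
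\]
Since $Y$ has at most $L$ terms, it follows that $\E\,Y^2\preceq8L^{2-2m}\m{I}$.

Let $\Pi$ be the spectral projector of $G^{-1/2}SG^{-1/2}$ for the eigenvalues less than 1.
It does not depend on $c$, its rank is $n_+(G-S)$, and $\Pi^\perp\preceq G^{-1/2}SG^{-1/2}$.
We have
\[
Y\preceq|Y|\preceq2\Pi|Y|\Pi+2\Pi^\perp|Y|\Pi^\perp\preceq2\Pi|Y|\Pi+4L\,\Pi^\perp .
\]
Let $Z_0$ be the part of $2\Pi|Y|\Pi$ belonging to its eigenvalues larger than $\epsilon$.
Then $2\Pi|Y|\Pi\preceq\epsilon\m{I}+Z_0$ and
\[
\rk Z_0\le4\epsilon^{-2}\,\big\|\Pi|Y|\Pi\big\|_F^2\le4\epsilon^{-2}\Tr(\Pi Y^2).
\]
Therefore $\E\rk Z_0\le1152\,m^4L^{2-2m}\rk\Pi\le L^{-m}\rk\Pi$.
Altogether, $Y_0+Y\preceq2\epsilon\m{I}+4L\,\Pi^\perp+Z_0$, and the lemma holds with $Z=G^{1/2}Z_0G^{1/2}$.
\end{proof}

{\em Proof of Theorem \ref{harnacktheorem}.}
Fix $z$, and for $J\subset[m]$ put
\[
S_J=\sum_{J''\supset J}m^{-|J''\setminus J|}\,G_{J''}(z).
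\]
This matrix does not depend on the rows of $W$ indexed by $J$.
Moreover,
\begin{equation}\label{Sbounds}
G_J(z)\preceq S_J
\quad\mbox{and}\quad
S_{J\cup\{j\}}\preceq mS_J \mbox{ for } j\notin J .
\end{equation}
For $t\in\{0,1\}^m$ and integers $i\ge0$, define
\[
\nu(J,t,i)=n_+\big(G_J(z+t)-L^{2i}S_J\big).
\]
We claim that
\begin{equation}\label{claim}
\E\,\nu(J,t,i)\le r\,(2m)^{m-|J|}L^{-mi}.
\end{equation}
This is clear for $i=0$.
It is also clear for $J=[m]$, since then $G_J(z+t)=S_J$.
We proceed by downward induction on $|J|$.

Let $i\ge1$ and $J\ne[m]$.
Let $t^j$ be obtained from $t$ by setting the components $j,\ldots,m$ to zero.
Then
\begin{equation}\label{telescope}
G_J(z+t)=G_J(z)+\sum_jT_j,
\qquad
T_j=\beta_J(z+t^j+e_j)-\beta_J(z+t^j),
\end{equation}
where the sum is over those $j\notin J$ with $t_j=1$.
For such a $j$, let $J'=J\cup\{j\}$.
Since $S_{J'}$ does not depend on row $j$, we can apply Lemma \ref{onerow} at the point $z+t^j$ with $S=L^{2i-2}S_{J'}$.
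This gives
\[
T_j\preceq2\epsilon\,G_{J'}(z+t^j)+4L^{2i-1}S_{J'}+Z_j,
\qquad
\E\rk Z_j\le L^{-m}\,\E\,\nu(J',t^j,i-1).
\]
By the definition of $\nu$, we also have $G_{J'}(z+t^j)\preceq L^{2i}S_{J'}+Z_j'$ for some $Z_j'\succeq0$ of rank $\nu(J',t^j,i)$.
Substituting in (\ref{telescope}) and using (\ref{Sbounds}), we obtain
\[
G_J(z+t)\preceq\big(1+2\epsilon m^2L^{2i}+4m^2L^{2i-1}\big)S_J+\sum_j(Z_j+2\epsilon Z_j').
\]
The coefficient of $S_J$ is at most $L^{2i}$.
Hence $\nu(J,t,i)\le\sum_j(\rk Z_j+\rk Z_j')$.
There are at most $2m$ ranks in this sum.
By the induction hypothesis, each has expectation at most $r(2m)^{m-|J|-1}L^{-mi}$.
This proves (\ref{claim}).

Now take $J=\emptyset$ and $i=\ell$, and sum (\ref{claim}) over the $(2L)^m$ pairs $(z,t)$.
Since $4m\le L$, the probability that some $\nu(\emptyset,t,\ell)$ is nonzero is at most $rL^{-m(\ell-2)}$.
Otherwise (\ref{harnackineq}) holds, because $S_\emptyset\preceq\Phi\beta(z)+3\kappa L^{2m}\m{I}$.
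\endproof

\section{Proof of the lower bound}
\label{mainproof}

We now prove Theorem \ref{main}.
Let $p$, $L$, $\C{G}$, and $\Phi$ be as in Section \ref{harnack}, with
\begin{gather*}
k=\lceil3s^{1/3}\rceil,\qquad m=8k^2,\qquad\eta=2^{-k-1},\\
\Delta=\lceil\sqrt{nm}\,\rceil,\qquad h=\lceil25\sqrt{nm}\,\ln L\rceil,\qquad
\vartheta=2^{-2h}L^{-32m}(n+1)^{-\Delta}.
\end{gather*}
If $n$ is bounded or if $h>n$, then the asserted cost is at most 1 for a suitable $C$, and there is nothing to prove.
So we assume that $n$ is large and $h\le n$.
Then $m\le n$ and $\log(1/\vartheta)=O(n^{1/2}s^{1/3}\log n)$.

Let $g$ be the quadratic of Theorem \ref{gtheorem}.
The objectives that we consider are
\[
f_{W,b}(x)=g(Wx-b),\qquad W\in\{0,\ldots,p-1\}^{m\times n},\quad b\in\{-2,\ldots,L-3\}^m .
\]
We identify the range of $b$ with $\C{G}$.
Observe that $Wx-d-t$ lies in this range whenever $x$, $d$, and $t$ are binary.
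By (G1), $0\le f_{W,b}\le L^3-1$ on $\{0,1\}^n$.
After $x_i^2$ is replaced by $x_i$, each coefficient of $f_{W,b}$ is a signed sum of at most four of these values, so it is an integer of magnitude at most $2n^{21}$.

It suffices to show that for some $(W,b)$, every certificate for $f_{W,b}\ge-\eta$ has cost greater than $\vartheta|X|$.
Suppose instead that each pair $(W,b)$ has such a certificate $\C{T}(W,b)$ of cost at most $\vartheta|X|$.
We will contradict (G2).

\subsection{Reduction to small matrices}
\label{small}

Discard the nodes that belong to no $\C{T}(W,b)$.
For the remaining nodes, take the matrices of Lemma \ref{factor}, with $Q^\tau_x=0$ for $x\notin X_\tau$, and put $Q_x=\bigoplus_\tau Q^\tau_x$.
Let $P_{W,b}$ be the block diagonal matrix whose block $\tau$ is given by Lemma \ref{factor} if $\tau\in\C{T}(W,b)$ and is zero otherwise.
Since each certificate partitions $X$,
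\begin{equation}\label{global}
\Tr(P_{W,b}Q_x)=g(Wx-b)+\eta\le L^3,
\qquad
\sum_{x\in X}Q_x=\m{I}.
\end{equation}
In particular, $\Tr P_{W,b}\le L^3|X|$.
Each block has order at most $2^n$, so the total order is $r\le2^{2s}$.
Define
\[
\rho=\frac{\E_{W,b}\,P_{W,b}}{L^3|X|},
\qquad
\kappa_1=2^{-h}L^{-9m},
\qquad
\kappa_2=L^{-5m}.
\]

The small cost of the certificates is exploited in the next lemma.
Its proof uses standard ideas from quantum information, namely the dual description of the guessing probability \cite{KRS09}, the estimate of Barnum and Knill \cite{BK02}, and the sampling of coordinates \cite{DFW15}.
The dual description is the following instance of semidefinite duality, valid for a finite family $A_i\succeq0$ and for $B\succeq0$ because the problem on the left is strictly feasible:
\begin{equation}\label{duality}
\inf_{\bar A\succeq A_i\;\forall i}\Tr(\bar AB)=\max\Big\{\sum_i\Tr(A_iY_i) : Y_i\succeq0,\;\sum_iY_i=B\Big\}.
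\end{equation}

\begin{lemma}
\label{projector}
There are a set $H\subset[n]$ with $|H|=h$ and an orthogonal projector $\Pi$ with $\Tr(\rho\,\Pi^\perp)\le L^{-6m}$ such that the matrices $Q'_x=\Pi Q_x\Pi$ satisfy
\[
Q'_x\preceq\kappa_1\m{I}\;\mbox{ for } x\in X,
\qquad
\sum_{x:\,x_H=y}Q'_x\preceq\kappa_2\m{I}\;\mbox{ for } y\in\{0,1\}^H .
\]
\end{lemma}

\begin{proof}
Put $\omega(x,x')=\Tr(\rho^{1/2}Q_x\rho^{1/2}Q_{x'})$.
This is the Gram matrix of the positive semidefinite matrices $\rho^{1/4}Q_x\rho^{1/4}$.
Its entries are nonnegative, and their sum is $\Tr\rho\le1$.
Let $\rho_\tau$ be block $\tau$ of $\rho$, and let $\pi_\tau$ be the probability that $\tau\in\C{T}(W,b)$.
Then $\Tr(\rho_\tau Q^\tau_x)\le\pi_\tau/|X|$, and hence
\begin{equation}\label{diagonal}
\sum_x\omega(x,x)\le\sum_{\tau,x}\Tr(\rho_\tau Q^\tau_x)\Tr Q^\tau_x\le\frac1{|X|}\sum_\tau\pi_\tau(r_\tau+1)\le\vartheta .
\end{equation}
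For $H\subset[n]$, let $\omega_H$ be the sum of $\omega(x,x')$ over the pairs with $x_H=x'_H$.
Since $2\omega(x,x')\le\omega(x,x)+\omega(x',x')$, the pairs at Hamming distance at most $\Delta$ contribute at most $(n+1)^\Delta\vartheta$.
Any other pair agrees on a random set of size $h$ with probability at most $e^{-h\Delta/n}\le L^{-25m}$.
We can therefore fix $H$ with $|H|=h$ and $\omega_H\le L^{-24m}$.

Let $R_y=\sum_{x:\,x_H=y}Q_x$.
Suppose that the matrices $Y_y\succeq0$ have sum $\rho$.
Write $Y_y=\rho^{1/2}M_y\rho^{1/2}$ with $M_y\succeq0$ and $\sum_yM_y\preceq\m{I}$.
Then $\|\rho^{1/4}M_y\rho^{1/4}\|_F^2\le\Tr Y_y$, and the Cauchy--Schwarz inequality gives
\[
\sum_y\Tr(R_yY_y)\le\Big(\sum_y\|\rho^{1/4}R_y\rho^{1/4}\|_F^2\Big)^{1/2}\Big(\sum_y\Tr Y_y\Big)^{1/2}\le\omega_H^{1/2}.
\]
By (\ref{duality}), the family $R_y$ has an envelope $\Omega_2$ with $\Tr(\rho\,\Omega_2)\le2L^{-12m}$.
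The same argument with $[n]$ in place of $H$, together with (\ref{diagonal}), gives an envelope $\Omega_1$ of the family $Q_x$ with $\Tr(\rho\,\Omega_1)\le2\vartheta^{1/2}\le2^{1-h}L^{-16m}$.

Let $\Omega=\Omega_1/\kappa_1+\Omega_2/\kappa_2$, and let $\Pi$ be the spectral projector of $\Omega$ for the eigenvalues at most 1.
Then $\Pi\Omega_i\Pi\preceq\kappa_i\m{I}$ for $i=1,2$, and $\Tr(\rho\,\Pi^\perp)\le\Tr(\rho\,\Omega)\le4L^{-7m}\le L^{-6m}$.
\end{proof}

As in the gentle measurement lemma \cite{Winter99}, replacing $Q_x$ by $Q'_x$ changes (\ref{global}) very little on average.
We have $Q_x-Q'_x=\Pi^\perp Q_x+\Pi Q_x\Pi^\perp$.
For $P\succeq0$, the Cauchy--Schwarz inequality and the identity $\sum_xQ_x=\m{I}$ give
\[
\sum_x\big|\Tr\big(P(Q_x-Q'_x)\big)\big|\le2\big(\Tr P\;\Tr(P\,\Pi^\perp)\big)^{1/2}.
\]
Therefore the total error $e(W)=\sum_{b,x}|\Tr(P_{W,b}(Q_x-Q'_x))|$ satisfies
\begin{equation}\label{error}
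\E\,e(W)\le2L^{m+3}|X|\,\big(\Tr(\rho\,\Pi^\perp)\big)^{1/2}\le2L^{3-2m}|X|\le\eta|X|/2 .
\end{equation}

\subsection{A factorization for $g$}
\label{local}

Let $W_1$ consist of the columns of $W$ in $H$, and let $W_2$ consist of the columns in the complement $\bar H$.
For $y\in\{0,1\}^H$ and $z\in\C{G}$, define
\[
\beta_y(z)=\sum\big\{Q'_x : x\in X,\; x_H=y,\; W_2x_{\bar H}=z \mbox{ in } \C{G}\big\}.
\]
We will use Theorem \ref{harnacktheorem} twice, with
\begin{equation}\label{K}
\ell=3+\Big\lceil\frac{3s}{m\log L}\Big\rceil
\quad\mbox{and}\quad
K=L^{2\ell}\le L^8\,2^{6s/m}.
\end{equation}
Since $r\le2^{2s}$, the failure probability for each family is at most $2^{-s}L^{-m}$.

For the first application, fix $y$.
The random matrix is $W_2$, and the family assigns to the index $x_{\bar H}$ the single matrix $Q'_x$, placed at $z=0$.
By Lemma \ref{projector}, we can take $\kappa=\kappa_1$.
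There are at most $2^s$ values of $y$.
Hence, with probability at least $1-L^{-m}$, we have for all $y$, all $z$, and all $t\in\{0,1\}^m$
\begin{equation}\label{N}
\beta_y(z+t)\preceq N_y(z):=K\big(\Phi\beta_y(z)+\kappa_1L^{3m}\m{I}\big).
\end{equation}
By (\ref{error}) and Markov's inequality, we can fix $W_2$ so that (\ref{N}) holds and
\begin{equation}\label{error2}
\E_{W_1}e(W)\le\eta|X| .
\end{equation}

For $d,t\in\{0,1\}^m$, define block diagonal matrices, with one block for each pair $(y,z)$, by
\[
A_d=\frac1{|X|}\bigoplus_{y,z}\E_{W_1}P_{W,\;W_1y+z-d},
\qquad
B_t=\bigoplus_{y,z}\beta_y(z+t),
\qquad
\bar B=\bigoplus_{y,z}N_y(z).
\]
Each $x\in X$ contributes to exactly one block of $B_t$, the one with $y=x_H$ and $z=W_2x_{\bar H}-t$.
In that block, $W_1y+z-d=Wx-d-t$.
Thus
\[
\Tr(A_dB_t)=\frac1{|X|}\,\E_{W_1}\sum_{x\in X}\Tr\big(P_{W,\;Wx-d-t}\,Q'_x\big).
\]
By (\ref{global}) and (\ref{error2}),
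\begin{equation}\label{approx}
|\Tr(A_dB_t)-g(d+t)|\le2\eta=2^{-k}.
\end{equation}
By (\ref{N}), $\bar B$ is an envelope of the family $B_t$.

\subsection{The second envelope}
\label{second}

We obtain an envelope of the family $A_d$ from (\ref{duality}).
Let $Y_d\succeq0$ be matrices with $\sum_dY_d=\bar B$.
In bounding $\sum_d\Tr(A_dY_d)$, we may assume that $Y_d=\bigoplus_{y,z}Y_{d,y}(z)$, because $A_d$ and $\bar B$ are block diagonal.
These matrices do not depend on $W_1$.
Define
\[
\gamma_d(z)=\sum_yY_{d,y}(z-W_1y).
\]
The substitution $b=W_1y+z-d$ gives
\begin{equation}\label{dualvalue}
\sum_d\Tr(A_dY_d)=\frac1{|X|}\,\E_{W_1}\sum_{b\in\C{G}}\Tr\Big(P_{W,b}\sum_d\gamma_d(b+d)\Big).
\end{equation}
Let $\beta^W(z)$ be the sum of the $Q'_x$ with $Wx=z$ in $\C{G}$.
Since $\sum_dY_{d,y}=N_y$ and $\Phi$ commutes with translations,
\begin{equation}\label{gammasum}
\sum_d\gamma_d(z)=\sum_yN_y(z-W_1y)=K\big(\Phi\beta^W(z)+L^{-6m}\m{I}\big).
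\end{equation}
Moreover, Lemma \ref{projector} shows that for each $d$ and $y$,
\[
\sum_zY_{d,y}(z)\preceq\sum_zN_y(z)\preceq K\big(3\kappa_2+\kappa_1L^{4m}\big)\m{I}\preceq4K\kappa_2\m{I}.
\]

We now apply Theorem \ref{harnacktheorem} to each of the $2^m\le2^s$ functions $\gamma_d$, with the random matrix $W_1$ and with $\kappa=4K\kappa_2$.
With probability at least $1-L^{-m}$,
\[
\gamma_d(b+d)\preceq K\big(\Phi\gamma_d(b)+4KL^{-2m}\m{I}\big)
\quad\mbox{for all } b \mbox{ and } d .
\]
Summing over $d$ and using (\ref{gammasum}), we get on this event
\[
\sum_d\gamma_d(b+d)\preceq K^2\big(\Phi^2\beta^W(b)+L^{-m}\m{I}\big).
\]
The kernel of $\Phi^2$ is nonnegative and has mass at most 9.
By (\ref{global}),
\[
\sum_b\Tr\big(P_{W,b}\,\Phi^2\beta^W(b)\big)\le9\big(L^3|X|+e(W)\big)
\quad\mbox{and}\quad
L^{-m}\sum_b\Tr P_{W,b}\le L^3|X| .
\]
Hence, by (\ref{error2}), this event contributes at most $11K^2L^3$ to (\ref{dualvalue}).
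On the complementary event, we use (\ref{gammasum}) and $\sum_xQ'_x\preceq\m{I}$ to obtain
\[
\sum_d\gamma_d(b+d)\preceq\sum_{z,d}\gamma_d(z)\preceq4K\m{I}.
\]
So the complementary event contributes at most $L^{-m}\cdot4K\cdot L^{m+3}=4KL^3$.

Thus $\sum_d\Tr(A_dY_d)\le15K^2L^3$ for every admissible choice of the $Y_d$.
By (\ref{duality}) and (\ref{K}), the family $A_d$ has an envelope $\bar A$ with
\[
\Tr(\bar A\bar B)\le16K^2L^3\le16L^{19}\,2^{12s/m}\le16L^{19}\,2^{k/18},
\]
where the last step uses $s\le k^3/27$ and $m=8k^2$.
Since $k\ge3n^{1/3}$ and $L=n^7$, the right side is less than $2^{k/10}$ for large $n$.
Together with (\ref{approx}), this contradicts (G2).
The proof of Theorem \ref{main} is complete.
\endproof

\section{Conclusions}
\label{conclusions}

For edge weighted bisection, a branch and bound algorithm may use many small relaxations or a few large ones, but in the worst case their orders add up to at least $2^{n-o(n)}$.
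Enumeration attains this bound.
The result covers every pool of at most $2^{n^{3/2-\delta}}$ linear or semidefinite relaxations, with the tree chosen after the weights are known.
In particular, it covers the convex quadratic bounds of \cite{HPZ}, and it determines the semidefinite extension complexity of the cut and bisection polytopes up to a subexponential factor.

The theorem concerns proofs of optimality by relaxation bounds, and it is not a lower bound on running time in general.
Indeed, the algorithm of Williams \cite{Williams05}, which is based on fast matrix multiplication, solves instances with polynomially bounded weights in time $O(1.74^n)$.
The theorem does not cover pruning by dominance, or constraints that depend on the weights so freely that they cannot be placed in a pool of the permitted size.
Finally, the hard instances are dense, so they leave room for the good performance that is observed on sparse graphs.

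\end{document}
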